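# Worst-Case Latency of Processor-Sharing Redundancy Systems with Many Identical Replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider redundancy-$d$ systems with Poisson arrivals, $N$ processor-sharing servers and identical replicas. Simulations suggest that their expected latency is nearly insensitive to the job size distribution. We determine, in two regimes, how far it can vary over all distributions with unit mean. First, fix the load $\rho<1$ and let $d\to\infty$ with $\log(N-d)/\log N\to1$. Then the infimum tends to $1$ and the supremum tends to $\kappa(\rho)=\mathrm{Ein}^{-1}(\rho)/\rho$, where $\mathrm{Ein}(m)=\int_0^m(1-e^{-u})u^{-1}\,du$. This constant increases to $1.345\ldots$ as $\rho\uparrow1$, and no choice of $N$ and $d$ gives a smaller supremum. For a fixed distribution, the same growth condition is necessary and sufficient for the delay to vanish. Second, for fixed $N$ and $d$ we find the infimum and supremum to first order in light traffic. They differ whenever $1<d<N$.

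**Keywords:** redundancy, processor sharing, near-insensitivity, latency, exponential integral

## 1. Introduction

A redundancy-$d$ system sends replicas of each job to $d$ of its $N$ servers, chosen at random, and removes them all when the first one completes. With processor-sharing (PS) servers, the cases $d=1$ and $d=N$ reduce to $M/G/1/PS$ queues. Their expected latency is insensitive: it depends on the job size $X$ only through $\mathbb E[X]$. For $1<d<N$ the literature has concentrated on stability; see the survey [2].

*Anton et al.* [1] proved that, with identical exponential replicas and arrival rate $\lambda$, the system is stable when the load $\rho=\lambda d\,\mathbb E[X]/N$ is below one and unstable when it is above one. They also gave a light-traffic approximation, and noticed in simulations that the size distribution has little effect on performance.

*Raaijmakers et al.* [10] studied general job sizes. For identical replicas, their comparison with a system without cancellation bounds the expected latency by $\mathbb E[X]/(1-\rho)$. They also made two numerical observations. For $N=4$, $d=2$ and $\rho=0.5$, seven distributions gave expected latencies within about 1.5% of each other. They call this *near-insensitivity*, a phenomenon observed earlier for join-the-shortest-queue routing [6]. For $N=10$ and exponential sizes, they found little delay near $d=N/2$, even at high load.

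Later work treats the tail of the latency [11] and approximations for i.i.d. exponential replicas [5]. We know of no result that quantifies near-insensitivity in this model.

The present paper asks how near it is: *what is the range of the expected latency $\mathbb E[T]$ over all job size distributions $F$ with unit mean?* Table 1 summarizes the answers. It uses

$$L=\frac{d\,\log d}{N\log\frac{N}{N-d}},\qquad K=\binom{N-1}{d-1},\qquad \kappa(\rho)=\frac{\mathrm{Ein}^{-1}(\rho)}{\rho}.$$

*Table 1. Range of the expected latency for identical replicas with unit mean.*

| Regime | $\inf_F\mathbb E[T]$ | $\sup_F\mathbb E[T]$ | Reference |
|---|---|---|---|
| any $N,d$ and $\rho<1$ | $\ge1$ | $\le 1/(1-\rho)$ | [10] |
| any $N,d$ and $\rho<1$ | | $\ge\kappa(\rho)$ | Theorem 2 |
| $\rho<1$ fixed, $L\to\infty$ | $\to1$ | $\to\kappa(\rho)$ | Theorem 2 |
| $N,d$ fixed, $\rho\to0$ | $1+\frac{\rho}{K}+O(\rho^{3/2})$ | $1+\frac{K+3}{4K}\rho+O(\rho^{3/2})$ | Theorem 3 |

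Thus, at any fixed load and in the limit $L\to\infty$, the size distribution changes the expected latency by a factor of at most $1.345\ldots$, and this constant is sharp. In that limit replication removes the delay for each fixed distribution, but not uniformly over distributions.

The mechanism is as follows. A job uses, in hindsight, the best of its $d$ servers. This lets it avoid the jobs that are larger than about $1/L$ times its own size. Much smaller jobs are too numerous to avoid, and they look the same at every server. They mostly complete elsewhere, so their number is nearly Poisson. If its mean is $m$, the job is slowed down by the factor $h(m)=m/(1-e^{-m})$. When the sizes are spread over many scales, adding the jobs in increasing order of size gives $dm=h(m)\,d\rho$, that is, $\mathrm{Ein}(m)=\rho$. Theorem 1 makes this precise, uniformly in $F$ and with no moment assumption beyond the mean.

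Our proofs use the monotonicity of PS systems, as in [3, 10]. Separating time scales to assess the sensitivity of a PS system is also an established idea; see, e.g., [4].

Section 2 describes the model. Section 3 contains the results and the main arguments. Section 4 evaluates the bounds, and Section 5 lists open problems. Two proofs are in the Appendix.

## 2. Model description

There are $N$ PS servers of unit speed. Jobs arrive as a Poisson process of rate $\lambda$ on $\mathbb R$. Job $b$ has arrival time $t_b$, size $X_b>0$ and a uniformly chosen set $s_b$ of $d$ servers, called its *class*. These marks are independent, and the sizes have law $F$ with mean one. Each server in $s_b$ receives a replica of size $X_b$. We write $p=d/N$ and assume $\rho=\lambda p<1$.

Let $Q_j(t)$ be the number of replicas at server $j$. Job $b$ leaves when one of its replicas completes, so its latency $T_b$ satisfies

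$$T_b-X_b=\min_{j\in s_b}\int_{t_b}^{t_b+T_b}\Big(1-\frac1{Q_j(t)}\Big)dt. \tag{1}$$

In the *no-cancellation system* every replica is served to completion. Its queue lengths and replica latencies are denoted by $Q_j^*$ and $T^*_{b,j}$. Each of its servers is an $M/G/1/PS$ queue, so $\mathbb P(Q_j^*\ge n)=\rho^n$ in stationarity.

**Lemma 1** (cf. [3, 10]). *For systems that start empty:*

*(a) deleting jobs from the input does not increase the latency of any remaining job, in either system;*

*(b) $T_b\le T^*_{b,j}$ for all $j\in s_b$, and hence $Q_j\le Q_j^*$.*

*Proof.* Consider the first time that a replica leaves the supposedly slower system but stays in the faster one. Until then no queue is longer in the faster system, so each replica there has attained at least as much service. The completion that causes the departure has therefore also occurred in the faster system, a contradiction. ∎

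By the Harris–FKG inequality [9], all the stationary queues $Q_j^*$ are empty together with probability at least $(1-\rho)^N$. By ergodicity such epochs extend back to $-\infty$. Starting empty at any of them defines the stationary redundancy system.

We write $(X,T)$ for the size and latency of a typical job. By the Mecke formula [9], this is a *tagged* job with independent marks, added at time $0$. Its class is denoted by $s$.

**Lemma 2.** *For $y\ge1$, the expected number of replicas in a stationary no-cancellation queue whose age is at least $y$ times their size equals $\rho\,\mathbb E[(T^*-yX)^+]$, and is at most $\rho^y/(1-\rho)$.*

*Proof.* The equality is Little's law. Further, $T^*-yX=\int_0^{T^*}(1-y/Q^*(t))\,dt$. Taking positive parts and applying Campbell's formula gives the bound $\mathbb E[(Q^*-y)^+]\le\rho^y/(1-\rho)$. ∎

The case $d=N$ has the same latency as $d=1$. We set $L=0$ there and assume $d<N$ in the proofs. With $\Lambda=\log\frac1{1-p}$,

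$$d=e^{L\Lambda/p},\qquad \Lambda\ge p,\qquad \Lambda\le2p\ \text{ if } p\le\tfrac12. \tag{2}$$

**Remark 1.** We have $L\to\infty$ if and only if $d\to\infty$ and $\log(N-d)/\log N\to1$. Indeed, for $p\le\frac12$ the value of $L$ lies between $\frac12\log d$ and $\log d$. For $p>\frac12$ it is within a factor two of $\log d/\log\frac N{N-d}$. For example, $d=2,3,\dots$ with $d\le N/2$ satisfies the condition as $d\to\infty$, while $d=N-\lfloor N^{0.99}\rfloor$ does not.

## 3. Latency analysis

Until Section 3.5 the load $\rho\in(0,1)$ is fixed, and $B=2/(1-\rho)$, so that $B=2+\rho B$. Constants $C\ge1$ and $c>0$ may change from line to line. They depend only on $\rho$ and on the accuracy parameter $\varepsilon$ or $u$ at hand, and never on $N$, $d$ or $F$.

### 3.1. The slowdown equation

Let $\nu(dx)=\rho xF(dx)$ be the load carried by jobs of size $x$. Let $Y,Y'$ be independent with the size-biased law $\nu/\rho$, so that $\mathbb E[g(X)X]=\mathbb E[g(Y)]$.

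Put $h(m)=m/(1-e^{-m})$ and $h(0)=1$. Then $\frac12\le h'\le1$ and $\mathrm{Ein}'=1/h$. If $Z$ is Poisson with mean $m$, then $\mathbb E[1/(1+Z)]=1/h(m)$.

A *profile* is a measurable function $\sigma:(0,\infty)\to[0,B]$. For $\ell\ge1$ define

$$(H_\ell\sigma)(x)=h\Big(\int_{(0,x/\ell)}\sigma\,d\nu\Big).$$

This map is monotone, takes values in $[1,B-1]$, and is a contraction with constant $\rho$ in the supremum norm. Its unique fixed point $\sigma_\ell$ solves the *slowdown equation* $\sigma_\ell=H_\ell\sigma_\ell$, and is nonincreasing in $\ell$.

**Lemma 3.** *For $1\le\ell\le\ell'$:*

*(a) $\kappa(\rho)-C\,\mathbb P(Y=Y')\le\mathbb E[\sigma_1(Y)]\le\kappa(\rho)$;*

*(b) $0\le\mathbb E[\sigma_\ell(Y)-\sigma_{\ell'}(Y)]\le C\,\mathbb P(\ell<Y/Y'\le\ell')$;*

*(c) $\mathbb E[\sigma_\ell(Y)]\le1+B\,\mathbb P(Y>\ell Y')$.*

*Proof.* (a) Let $m(x)=\int_{(0,x)}\sigma_1\,d\nu$, so that $dm=h(m)\,d\nu$. Away from atoms, $d\,\mathrm{Ein}(m)=d\nu$. At an atom of mass $\alpha$, the function $m$ jumps by $h(m)\alpha\le B\alpha$. Since $-1\le\mathrm{Ein}''\le0$, the jump of $\mathrm{Ein}(m)$ lies in $[\alpha-B^2\alpha^2,\alpha]$. Hence

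$$\rho-B^2\,\mathbb P(Y=Y')\le\mathrm{Ein}\big(\rho\,\mathbb E[\sigma_1(Y)]\big)\le\rho.$$

The claim follows because $\mathrm{Ein}^{-1}$ is Lipschitz on $[0,1]$.

(b) As $h'\le1$, we have $\sigma_\ell(x)-\sigma_{\ell'}(x)\le\int(\sigma_\ell-\sigma_{\ell'})\,d\nu+B\,\nu([x/\ell',x/\ell))$. Integrate with respect to $\nu$ and use $\rho<1$.

(c) Use $h(m)\le1+m$. ∎

Our main result says that the slowdown equation, with $\ell$ of order $L$, describes the latency of individual jobs.

**Theorem 1.** *For every $\rho\in(0,1)$ and $\delta>0$ there is an $A\ge1$ such that, for all $N$, $d$ and $F$:*

*(i) $\mathbb E\big[(\sigma_{A(1+L)}(X)X-T)^+\big]\le\delta$;*

*(ii) if $L\ge A$, then $\mathbb E\big[(T-\sigma_{L/A}(X)X)^+\big]\le\delta$.*

The two parts are proved in Sections 3.2 and 3.3. Both compare the system with infinite-server queues, which we introduce now.

Given a profile $\sigma$, let $I_b=[t_b,t_b+\sigma(X_b)X_b)$. At time $t$, job $b$ is *early* if $t\in I_b$ but it has already left. It is *late* if it is present but $t\notin I_b$. Put

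$$\Delta^-(\sigma)=\mathbb E[(\sigma(X)X-T)^+],\qquad \Delta^+(\sigma)=\mathbb E[(T-\sigma(X)X)^+].$$

By Little's law, the expected number of early jobs is $\rho\Delta^-(\sigma)$ among those sent to a given server, and $\rho\Delta^-(\sigma)/p$ in total. The same holds for late jobs with $\Delta^+$.

Fix $x>0$, $\ell\ge1$ and $0\le\tau\le Bx$. Let $Z_j(t)$ count the jobs with $j\in s_b$, $X_b<x/\ell$ and $t\in I_b$. It is Poisson with mean $\int_{(0,x/\ell)}\sigma\,d\nu$. Therefore

$$S_j=\frac1x\int_0^\tau\frac{dt}{1+Z_j(t)}\qquad\text{satisfies}\qquad \mathbb E[S_j]=\frac{\tau}{x\,(H_\ell\sigma)(x)}. \tag{3}$$

**Lemma 4.** *For $u>0$ and any set $s$ of $d$ servers,*

$$\mathbb P(|S_j-\mathbb E[S_j]|\ge u)\le2e^{-c\ell},\qquad \mathbb P\Big(\max_{j\in s}S_j\ge\mathbb E[S_1]+u\Big)\le Ce^{L-c\ell}.$$

*Proof.* See Appendix A.1. ∎

### 3.2. Lower bound

**Lemma 5.** *For every profile $\sigma$, $\ell\ge1$ and $\varepsilon\in(0,1)$,*

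$$\Delta^-(H_\ell\sigma-\varepsilon)\le Ce^{2L}\big(e^{-c\ell}+\Delta^-(\sigma)\big).$$

*Proof.* Let the tagged job have size $x$, and take $\tau=((H_\ell\sigma)(x)-\varepsilon)x$. By (3), $\mathbb E[S_j]\le1-\varepsilon/B$.

Let $D$ be the amount of time in $[0,\tau]$ during which, in the system *without* the tagged job, some job sent to a server in $s$ is early. By (2), $\min\{d,1/p\}\le2e^{2L}$. Hence

$$\mathbb E[D]\le Bx\min\{d,1/p\}\,\Delta^-(\sigma)\le2Bx\,e^{2L}\Delta^-(\sigma).$$

By Lemma 1(a), the tagged job only delays the others. So at all times in $[0,\min\{T,\tau\})$ not counted in $D$, we have $Q_j\ge1+Z_j$ for every $j\in s$. If $T\le\tau$, it follows that $x\le x\max_{j\in s}S_j+D$. Then either $\max_{j\in s}S_j\ge1-\varepsilon/(2B)$ or $D\ge\varepsilon x/(2B)$.

Lemma 4 and Markov's inequality now give

$$\mathbb P(T\le\tau\mid X=x)\le Ce^{L-c\ell}+Ce^{2L}\Delta^-(\sigma).$$

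Multiply by $Bx$ and integrate with respect to $F$. ∎

*Proof of Theorem 1(i).* Choose $n$ and $\varepsilon\in(0,1)$ with

$$B\rho^n+\varepsilon/(1-\rho)\le\delta/2. \tag{4}$$

Let $\ell=A(1+L)$, $\sigma^{(0)}=0$ and $\sigma^{(i)}=H_\ell\sigma^{(i-1)}-\varepsilon$. The contraction property and (4) give $\sigma^{(n)}\ge\sigma_\ell-\delta/2$. Since $\Delta^-(0)=0$, Lemma 5 gives

$$\Delta^-(\sigma^{(n)})\le n\,(Ce^{2L})^n\,e^{-cA(1+L)}.$$

For $A$ large this is at most $\delta/2$, for all $L\ge0$. ∎

### 3.3. Upper bound

We now need a server at which the tagged job meets only small jobs. Searching all $d$ servers would amplify the errors from earlier steps too much, so we search a subset.

Call $y$ *admissible* if $1\le y\le L/(2B+1)$. For such $y$, let

$$k=\big\lceil e^{(2B+1)y\Lambda/p}\big\rceil,$$

which is at most $d$ by (2). Let $s'$ be a uniformly chosen $k$-element subset of $s$. Let $\mathcal G$ be the $\sigma$-field generated by the arrival times and sizes of the untagged jobs.

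**Lemma 6.** *Let $y$ be admissible. Declare some untagged jobs to be obstacles, by a fixed rule based on their own arrival time and size, so that the expected number of obstacles is at most $By/p$.*

*Let $\Gamma_j$ be an event determined, in the same way for each $j$, by the arrival times and sizes of the non-obstacles sent to server $j$. Assume that it persists when jobs are deleted. Call server $j$ clear if $\Gamma_j$ occurs and no obstacle is sent to $j$. Then*

$$\mathbb P(\text{no server in } s' \text{ is clear})\le2e^{-y/3}+2\,\mathbb P(\Gamma_1^c).$$

*Proof.* The number $R$ of obstacles is Poisson, so $\mathbb P(R>2By/p)\le e^{-y/3}$. By Markov's inequality, $\mathbb P(\Gamma_1\mid\mathcal G)\ge\frac12$ outside an event of probability $2\mathbb P(\Gamma_1^c)$. Outside these two exceptional events, every server $j$ satisfies

$$\mathbb P(j\text{ is clear}\mid\mathcal G)=(1-p)^R\,\mathbb P(\Gamma_1\mid\mathcal G)\ge\tfrac12e^{-2By\Lambda/p}.$$

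Given $\mathcal G$, the indicators $\mathbf 1\{j\in s_b\}$ are negatively associated, because they come from independent samples without replacement [7]. The events "$j$ is not clear" are increasing in disjoint sets of these indicators. Their intersection therefore has probability at most the product of their probabilities. (For infinitely many jobs, condition on the classes of finitely many and use martingale convergence.) Over $j\in s'$, this product is at most $\exp(-\frac12e^{y})\le e^{-y}$. ∎

**Lemma 7.** *Let $y$ be admissible and $\sigma$ a profile. In the system with the tagged job, let $W$ be the amount of time in $[0,BX]$ during which some server in $s'$ holds a late job. Then $\mathbb E[W]\le Ce^{Cy}\sqrt{\Delta^+(\sigma)}$.*

*Proof.* Suppose $p\le\frac12$, so that $k\le2e^{Cy}$ by (2). In the stationary system, let $U$ count the jobs sent to server $1$ with $0\in[t_b,t_b+BX_b)$. It is Poisson with mean $\rho B$. A union bound over $s'$, Campbell's formula and the Cauchy–Schwarz inequality give

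$$\rho\,\mathbb E[W]\le k\,\mathbb E\big[U\,\mathbf 1\{\text{server 1 holds a late job at time }0\}\big]\le Ck\sqrt{\Delta^+(\sigma)}.$$

If $p>\frac12$, use the same argument for the whole system in place of server $1$. No union bound is needed, $U$ has mean at most $2B$, and the expected number of late jobs is at most $2\Delta^+(\sigma)$. ∎

**Lemma 8.** *Let $y$ be admissible, $\sigma$ a profile and $\varepsilon\in(0,1)$. Then*

*(a) $\Delta^+(B)\le Ce^{-cy}$;*

*(b) $\Delta^+(H_y\sigma+\varepsilon)\le Ce^{-cy}+Ce^{Cy}\sqrt{\Delta^+(\sigma)}$.*

*Proof.* Let the tagged job have size $x$. Call job $b$ an obstacle if

$$t_b<0<t_b+yX_b,\qquad\text{or}\qquad 0\le t_b\le Bx\ \text{ and }\ X_b\ge x/y.$$

Since $\mathbb P(X\ge x/y)\le y/x$, the expected number of obstacles is at most $\lambda(1+B)y\le By/p$.

Let $E_j$ be the event that a PS queue, fed only with the non-obstacles sent to $j$ before time $0$, is empty at time $0$. Any job present in that queue has age at least $y$ times its size. By Lemma 1(a) it is also present in the no-cancellation queue $j$. Lemma 2 thus gives $\mathbb P(E_j^c)\le\rho^y/(1-\rho)$.

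Suppose that $E_j$ occurs and no obstacle is sent to $j$. By Lemma 1(b), the tagged job then finds server $j$ empty. Moreover, all other jobs sent there during $[0,Bx]$ are smaller than $x/y$.

We shall also use that, by Lemmas 1 and 2, every event $\mathcal E$ satisfies

$$\mathbb E[T\mathbf 1_{\mathcal E}]\le y\,\mathbb E[X\mathbf 1_{\mathcal E}]+Ce^{-cy}. \tag{5}$$

(a) Let $\Gamma_j$ be the intersection of $E_j$ with the event that the jobs smaller than $x/y$ sent to $j$ during $[0,Bx]$ have total size at most $(B-1)x$. This total has mean at most $\rho Bx=(B-2)x$, and its terms are at most $x/y$. Bernstein's inequality, in the form (6) below, gives $\mathbb P(\Gamma_j^c)\le Ce^{-cy}$.

A clear server completes the tagged replica by time $Bx$, unless it has been cancelled before. Lemma 6 gives $\mathbb P(T>Bx\mid X=x)\le Ce^{-cy}$. Now apply (5) with $\mathcal E=\{T>BX\}$.

(b) Put $\sigma'=H_y\sigma+\varepsilon$, and take $\ell=y$ and $\tau=\sigma'(x)x\le Bx$ in (3). Then $\mathbb E[S_j]\ge1+\varepsilon/B$. Define $Z_j^\circ$ and $S_j^\circ$ like $Z_j$ and $S_j$, but count only jobs that arrive after time $0$. Then $S_j^\circ\ge S_j$, and $S_j^\circ$ involves no obstacles. Let

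$$\Gamma_j=E_j\cap\{S_j^\circ\ge1+\varepsilon/(2B)\}.$$

By Lemma 4, $\mathbb P(\Gamma_j^c)\le Ce^{-cy}$.

Suppose that $j\in s'$ is clear and $T>\tau$. At all times in $[0,\tau]$ not counted in $W$, we have $Q_j\le1+Z_j^\circ$. Hence

$$x>\int_0^\tau\frac{dt}{Q_j(t)}\ge xS_j^\circ-W,$$

which forces $W\ge\varepsilon x/(2B)$. By Lemma 6 and Markov's inequality,

$$x\,\mathbb P(T>\sigma'(x)x\mid X=x)\le Cxe^{-cy}+C\,\mathbb E[W\mid X=x].$$

Integrate with respect to $F$. Then apply Lemma 7, and (5) with $\mathcal E=\{T>\sigma'(X)X\}$. ∎

*Proof of Theorem 1(ii).* Choose $n$ and $\varepsilon$ as in (4). Fix $c$ and $C$ for which Lemma 8 holds, and put

$$\theta=\frac{c}{2(C+c)},\qquad y_i=\frac{\theta^iL}{2B+1}\quad(0\le i\le n).$$

Take $A\ge(2B+1)\theta^{-n}$. For $L\ge A$, all the $y_i$ are admissible and at least $\ell:=L/A$.

Let $\sigma^{(0)}=B$ and $\sigma^{(i)}=H_{y_i}\sigma^{(i-1)}+\varepsilon$. Our choice of $\theta$ gives $Cy_i-cy_{i-1}/2=-cy_i$. So Lemma 8 yields, by induction,

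$$\Delta^+(\sigma^{(i)})\le C_ie^{-cy_i},\qquad C_0=C,\quad C_i=C\big(1+\sqrt{C_{i-1}}\big).$$

Enlarge $A$ so that $L\ge A$ implies $C_ne^{-cy_n}\le\delta/2$. Since $H_{y_i}\le H_\ell$, the contraction property and (4) give $\sigma^{(n)}\le\sigma_\ell+\delta/2$. Hence $\Delta^+(\sigma_\ell)\le\delta$. ∎

### 3.4. The range of the expected latency

**Theorem 2.** *Fix $\rho\in(0,1)$.*

*(i) For all $N$ and $d$, $\ \sup_F\mathbb E[T]\ge\kappa(\rho)$.*

*(ii) If $L\to\infty$, then $\inf_F\mathbb E[T]\to1$ and $\sup_F\mathbb E[T]\to\kappa(\rho)$.*

*(iii) For a fixed $F$ and any sequence of pairs $(N,d)$, we have $\mathbb E[T]\to1$ if and only if $L\to\infty$.*

*In particular,*

$$\inf_{N,d}\ \sup_F\ \mathbb E[T]=\kappa(\rho),\qquad\text{whereas}\qquad\sup_F\ \inf_{N,d}\ \mathbb E[T]=1.$$

*Proof.* Theorem 1(i) and Lemma 3(a,b) give

$$\mathbb E[T]\ge\kappa(\rho)-\delta-C\,\mathbb P\big(1\le Y/Y'\le A(1+L)\big).$$

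The probability is arbitrarily small when $\log Y$ is uniform on a long enough interval. This proves (i).

For $L\ge A$, Theorem 1(ii) and Lemma 3(a,c) give

$$\mathbb E[T]\le\delta+\min\big\{\kappa(\rho),\ 1+B\,\mathbb P(Y>LY'/A)\big\}.$$

For a fixed $F$ the probability tends to zero as $L\to\infty$. This proves (ii) and the "if" part of (iii).

It remains to bound $\mathbb E[T]-1$ away from zero when $L\le L_0$. Let $x_0$ be a median of $Y$, and let the tagged job have size $x\le x_0$. Call $b$ a *blocker* if $X_b\ge x_0$ and $[0,x/2]\subset[t_b,t_b+X_b)$. The number of blockers is Poisson with mean at least $\lambda/4$. If every server in $s$ receives a blocker, then $T-x\ge x/4$ by (1). We bound the probability of this event from below.

If $p\le\frac12$, then $d\le e^{2L_0}$, and the Harris–FKG inequality gives the bound $(1-e^{-\rho/4})^d$.

If $p>\frac12$, there are at least $2L_0+1$ blockers with a probability bounded below in terms of $\rho$ and $L_0$. Given this, they all miss some server in $s$ with probability at most $d(1-p)^{2L_0+1}\le1-p<\frac12$, by (2).

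Since $\mathbb E[X\mathbf 1\{X\le x_0\}]\ge\frac12$, the claim follows. ∎

Theorem 1 and Lemma 3(b) also give an exact asymptotic formula, provided that size ratios of order $L$ are rare.

**Corollary 1.** *Fix $\rho\in(0,1)$ and let $L\to\infty$. Let $F$ vary so that $\mathbb P(L/A<Y/Y'\le AL)\to0$ for every $A\ge1$. Then $\mathbb E\,|T-\sigma_L(X)X|\to0$.*

**Example 1.** Let $F$ be Weibull with shape parameter $\gamma\le1$, a family used in the experiments of [10]. Up to a shift, $\gamma\log Y$ is the logarithm of a Gamma variable with shape $1+1/\gamma$. So the density of $\log Y$ is at most $\sqrt\gamma$. Hence $\mathbb E[T]\to\kappa(\rho)$ if $L\to\infty$ and $\sqrt\gamma\,\log L\to0$.

By Corollary 1 and Lemma 3, the slowdown $T/X$ of a job of size $x$ is then asymptotically $h(\mathrm{Ein}^{-1}(\nu((0,x))))$, in mean under the size-biased law. It is determined by the load of the smaller jobs. In an ordinary PS queue, by contrast, all sizes have the same expected slowdown.

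**Example 2.** Let $F$ have a density proportional to $x^{-2}$ on $[x_0,x_0L^\gamma]$, with $\gamma>0$ fixed. Then $\log Y$ is uniform. As $L\to\infty$, Corollary 1 gives $\mathbb E[T]\to m(1)/\rho$, where

$$m'(u)=\rho\,h\big(m(u-1/\gamma)\big)\ \text{ for } u>0,\qquad m(u)=0\ \text{ for } u\le0.$$

The limit equals $1$ for $\gamma\le1$. By Lemma 3, it is continuous in $\gamma$ and tends to $\kappa(\rho)$ as $\gamma\to\infty$. So every value between the two extremes occurs.

The *lowerbound system* of [10] serves each job at rate $1/\min_{j\in s_b}Q_j(t)$, and was found to be accurate in small examples. In effect it lets a job change servers without losing work. In the worst case this underestimates the latency by the full factor $\kappa(\rho)$.

**Corollary 2.** *For fixed $\rho\in(0,1)$ and $L\to\infty$, the latency $T^{\mathrm{low}}$ in the lowerbound system satisfies $\sup_F\mathbb E[T^{\mathrm{low}}]\to1$.*

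*Proof.* Every job leaves the lowerbound system no later than it leaves the original one [10, Section 3.1]. So $T^{\mathrm{low}}-X$ is at most the time during which the tagged job is present in the original system but alone at none of its servers.

For each $t\in[0,BX]$, apply Lemma 6 with trivial $\Gamma_j$, taking as obstacles the jobs with $t\in[t_b,t_b+BX_b)$. Any other untagged job present at time $t$ is late for the constant profile $B$. With Lemma 7 we obtain, for admissible $y$,

$$\mathbb E[T^{\mathrm{low}}]-1\le\Delta^+(B)+2Be^{-y/3}+Ce^{Cy}\sqrt{\Delta^+(B)}.$$

By Lemma 8(a), $\Delta^+(B)\to0$ uniformly in $F$ as $L\to\infty$. Then let $y\to\infty$. ∎

### 3.5. Light traffic

The same mechanism operates in small systems. Recall that $K=\binom{N-1}{d-1}$.

**Theorem 3.** *Fix $N$ and $d$. As $\rho\to0$,*

$$\inf_F\mathbb E[T]=1+\frac{\rho}{K}+O(\rho^{3/2}),\qquad \sup_F\mathbb E[T]=1+\frac{K+3}{4K}\,\rho+O(\rho^{3/2}).$$

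*In particular, for $1<d<N$ the expected latency is sensitive to $F$ at all sufficiently small loads.*

*Proof.* See Appendix A.2. ∎

The term $\rho/K$ comes from jobs of the same class, which cannot be avoided. The rest of the supremum comes from much smaller jobs of other classes. As $K\to\infty$ its slope tends to $\frac14$, in agreement with $\kappa(\rho)=1+\rho/4+O(\rho^2)$.

## 4. Numerical results

Table 2 evaluates the formulas above, using $\mathrm{Ein}(m)=\sum_{n\ge1}(-1)^{n+1}m^n/(n\cdot n!)$. The last row is the limiting slowdown of the largest jobs in Example 1.

*Table 2. The insensitive upper bound and the sharp worst case for $L\to\infty$.*

| $\rho$ | 0.25 | 0.5 | 0.75 | 0.95 | $\uparrow1$ |
|---|---|---|---|---|---|
| $1/(1-\rho)$ | 1.333 | 2 | 4 | 20 | $\infty$ |
| $\kappa(\rho)$ | 1.067 | 1.145 | 1.237 | 1.322 | 1.345 |
| $h(\rho\kappa(\rho))$ | 1.139 | 1.313 | 1.534 | 1.756 | 1.819 |

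The system simulated in [10], with $N=4$ and $d=2$, has $K=3$. In light traffic its expected delay $\mathbb E[T]-1$ thus ranges from $\rho/3$ to $\rho/2$, to first order. For $N=10$ and $d=5$ we have $K=126$, and the two extremes differ by a factor of about $32$. So the delay can be highly sensitive even where the latency is not.

## 5. Conclusion

For identical replicas we have determined the range of the expected latency in two regimes: a fixed load with $L\to\infty$, and a fixed system in light traffic. In the first, near-insensitivity holds with the sharp factor $\mathrm{Ein}^{-1}(\rho)/\rho<1.35$.

Several questions remain. We have not determined the supremum for fixed $N$, $d$ and $\rho$. Since $L\le\log d$ and our constant $A$ is large, Theorem 1(ii) gives no numerical guarantee for small systems. We take $L\to\infty$ before $\rho\uparrow1$, and have not shown that these limits commute. Finally, Theorem 1 locates the boundary between avoidable and unavoidable jobs only up to a constant factor.

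## Appendix A

### A.1. Proof of Lemma 4

We use the following consequence of [12, Proposition 3.1]. Let $\Phi$ be an integrable functional of a Poisson process with intensity measure $\mu$. Suppose that adding a point $b$ changes $\Phi$ by at most $w_b$ in absolute value, where $w_b\le\alpha$ and $\int w_b^2\,\mu(db)\le v$. Then

$$\mathbb P(|\Phi-\mathbb E[\Phi]|\ge u)\le2\exp\Big(-\frac{u^2}{2(v+\alpha u)}\Big). \tag{6}$$

Put $w_b=\mathbf 1\{X_b<x/\ell\}\,|I_b\cap[0,\tau]|/x$. Adding job $b$ to server $j$ decreases $S_j$ by an amount in $[0,w_b]$. For the intensity $\mu$ of the jobs sent to $j$,

$$w_b\le B/\ell,\qquad\int w_b\,d\mu\le B^2,\qquad\int w_b^2\,d\mu\le B^3/\ell.$$

So (6) gives the first claim.

For the second claim, let $\bar S=\mathbb E[S_j\mid\mathcal G]$, which does not depend on $j$. Both $\bar S$ and $p\sum_bw_b$ are functionals of the process of all jobs, which has intensity $\mu/p$. Adding $b$ changes each of them by at most $pw_b$. By (6), outside an event of probability $Ce^{-c\ell}$,

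$$\bar S\le\mathbb E[S_1]+u/2\qquad\text{and}\qquad p\sum_bw_b^2\le\frac B\ell\,p\sum_bw_b\le\frac{2B^3}{\ell}. \tag{7}$$

Next we need a one-sided inequality of Kearns–Saul type [8]. If $\xi$ is Bernoulli with mean $p$ and $t\ge0$, then

$$\log\mathbb E\big[e^{-t(\xi-p)}\big]\le\frac{t^2p^2}{2\Lambda}. \tag{8}$$

To see this, write the left side as $\max_{0\le z\le1}\{tpz-J(z)\}$, where $J(z)$ is the relative entropy of Bernoulli$(p(1-z))$ with respect to Bernoulli$(p)$. By concavity of the logarithm and $\Lambda\le p/(1-p)$,

$$J'(z)=p\Big[\log\frac1{1-z}+\log\Big(1+\frac{zp}{1-p}\Big)\Big]\ge pz(1+\Lambda)\ge z\Lambda.$$

Thus $J(z)\ge\Lambda z^2/2$, and (8) follows.

Given $\mathcal G$, reveal the independent indicators $\xi_b=\mathbf 1\{j\in s_b\}$ one at a time, for the finitely many jobs with $w_b>0$. The Doob martingale of $S_j$ has increments $-\vartheta_b(\xi_b-p)$, with predictable $\vartheta_b\in[0,w_b]$. On the event (7), inequality (8) and Chernoff's bound give

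$$\mathbb P(S_j-\bar S\ge u/2\mid\mathcal G)\le\exp\Big(-\frac{u^2\Lambda}{8p^2\sum_bw_b^2}\Big)\le e^{-c\ell\Lambda/p}.$$

By (2), the union bound over $j\in s$ is $e^{(L-c\ell)\Lambda/p}$. If $c\ell\ge L$, this is at most $e^{L-c\ell}$. Otherwise the claim is trivial. ∎

### A.2. Proof of Theorem 3

Here the constants in $O(\cdot)$ depend only on $N$. Each class has arrival rate $r=\lambda/\binom Nd=\rho/K$. Put $I_b=[t_b,t_b+X_b)$, an interval during which job $b$ is certainly present.

**Upper bounds.** We show that, uniformly in $F$,

$$\mathbb E[T]\le1+r+\tfrac12(\rho-r)\,\mathbb P(Y'<Y)+O(\rho^{3/2}). \tag{9}$$

The probability is at most $\frac12$, and it is zero for deterministic sizes. So (9) gives both upper bounds.

Call $b$ a *rival* of $a$ if $s_b\ne s_a$, $X_b\ge X_a$ and $I_b\cap I_a\neq\emptyset$. Given $a$, the number of its rivals is Poisson with mean at most $2\lambda$. If $a$ has exactly one rival $b$, let $j(a)$ be the first server in $s_a\setminus s_b$. Otherwise let it be the first server in $s_a$.

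By (1), the inequality $1-1/q\le(q-1)/2$ for integers $q\ge1$, and Campbell's formula,

$$\lambda\,\mathbb E[T-X]\le\tfrac12\,\mathbb E\,\#\{(a,b):\ a\ne b\text{ both present at time }0,\ j(a)\in s_b\}.$$

We split these pairs into three groups.

*Pairs of the same class.* Both jobs are present in the no-cancellation queue of a fixed server of that class. The length of this queue has second factorial moment $2\rho^2/(1-\rho)^2$, and the classes of its jobs are independent and uniform over $K$ values. Summing over classes gives at most $2\lambda r/(1-\rho)^2$ pairs in expectation.

*Pairs of different classes with $0\in I_a\cap I_b$.* If $X_b\ge X_a$, then $a$ has at least two rivals. Such pairs contribute at most $\lambda(2\lambda)^2$. Given $a$, the jobs smaller than $a$ are independent of $j(a)$. They contribute $\lambda(\rho-r)\,\mathbb P(Y'<Y)$.

*Pairs of different classes with $0\notin I_a\cap I_b$.* Fix the two classes. Choose a server $i$ that belongs only to the first, and a server $j$ that belongs only to the second. Define

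$$\beta_j=\rho\int\!\!\int_{-\infty}^0\mathbf 1\{\text{a job of size }x\text{ added at time }t\text{ to no-cancellation queue }j\text{ is present at time }0\}\,dt\,F(dx).$$

Then $\beta_j\ge\rho$. By the Mecke formula, $\mathbb E[\beta_j]=\mathbb E[Q_j^*]=\rho/(1-\rho)$. Three added jobs can only delay one another, so the same formula gives

$$\mathbb E[\beta_j^3]\le\mathbb E[Q_j^*(Q_j^*-1)(Q_j^*-2)]=\frac{6\rho^3}{(1-\rho)^3}.$$

Thus $\zeta=\beta_j/\rho-1\ge0$ has $\mathbb E[\zeta]=O(\rho)$ and $\mathbb E[\zeta^3]=O(1)$. By Cauchy–Schwarz, $\mathbb E[\zeta^2]=O(\rho^{1/2})$.

Adding $b$ does not affect no-cancellation queue $i$, and adding $a$ does not affect queue $j$. So the expected number of pairs with $a$ present in queue $i$ and $b$ present in queue $j$ is

$$K^{-2}\,\mathbb E[\beta_i\beta_j]\le K^{-2}\,\mathbb E[\beta_j^2]=r^2+O(\rho^{5/2}).$$

These pairs include all pairs of the two classes that are present in the redundancy system. Those with $0\in I_a\cap I_b$ already account for $r^2$. The third group therefore contributes $O(\rho^{5/2})$.

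Adding the three contributions and dividing by $2\lambda$ proves (9).

**Lower bounds.** Delete all jobs whose class differs from that of the tagged job. What remains is an $M/G/1/PS$ queue with load $r$. Let $Q'$ be its queue length and $T'$ the latency of the tagged job in it. By Lemma 1(a), $\mathbb E[T]\ge\mathbb E[T']=1/(1-r)$ for every $F$. This settles the infimum.

For the supremum, let the tagged job have size $x$, and let $\mathcal A=\{t\in[0,T'):Q'(t)=1\}$. From $\int_0^{T'}dt/Q'(t)=x$ we get $2x-T'\le|\mathcal A|\le x$.

Let $V_j(t)$ indicate that $t\in I_b$ for some job $b$ of another class with $j\in s_b$ and $X_b<x/\ell$. Then $Q_j\ge Q'+V_j$ on $[0,T')$ for $j\in s$. So (1) gives

$$T\ge T'+\frac12\min_{j\in s}\int_{\mathcal A}V_j(t)\,dt.$$

Given $x$ and $s$, the process $V_j$ is independent of $Q'$, and has mean

$$v(x)=1-\exp\big(-(\rho-r)\,\mathbb P(Y'<x/\ell)\big).$$

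Its values at times more than $x/\ell$ apart are independent. Given $Q'$, each integral thus has mean $v(x)|\mathcal A|$ and variance at most $x^2/\ell$. Consequently,

$$\begin{aligned}\mathbb E[T]&\ge\frac1{1-r}+\frac12\,\mathbb E\big[v(X)(2X-T')\big]-\frac d{\sqrt\ell}\\&\ge1+r+\frac{\rho-r}2\,\mathbb P(Y>\ell Y')-O(\rho^2)-\frac d{\sqrt\ell},\end{aligned}$$

where we used $v\le\rho$ and $\mathbb E[T'-X]=O(\rho)$.

Take $\ell=\rho^{-4}$, and let $\log Y$ be uniform on an interval so long that $\mathbb P(Y>\ell Y')\ge\frac12-\rho$. Then $\mathbb E[T]\ge1+r+(\rho-r)/4-O(\rho^2)$. Since $r+(\rho-r)/4=\rho(K+3)/(4K)$, the proof is complete. ∎

## References

[1] E. Anton, U. Ayesta, M. Jonckheere, I.M. Verloop. On the stability of redundancy models. *Operations Research* 69, 2021. arXiv:1903.04414.

[2] E. Anton, U. Ayesta, M. Jonckheere, I.M. Verloop. A survey of stability results for redundancy systems. arXiv:2103.10942, 2021.

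[3] T. Bonald, A. Proutière. On stochastic bounds for monotonic processor sharing networks. *Queueing Systems* 47, 2004.

[4] F. Delcoigne, A. Proutière, G. Régnié. Modeling integration of streaming and data traffic. *Performance Evaluation* 55, 2004.

[5] N. Gast, B. Van Houdt. Approximations to study the impact of the service discipline in systems with redundancy. arXiv:2401.07713, 2024.

[6] V. Gupta, M. Harchol-Balter, K. Sigman, W. Whitt. Analysis of join-the-shortest-queue routing for web server farms. *Performance Evaluation* 64, 2007.

[7] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Annals of Statistics* 11, 1983.

[8] M. Kearns, L. Saul. Large deviation methods for approximate probabilistic inference. *Proceedings of UAI*, 1998.

[9] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[10] Y. Raaijmakers, S. Borst, O. Boxma. Stability of redundancy systems with processor sharing. *Proceedings of VALUETOOLS*, 2020. arXiv:1912.00681.

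[11] Y. Raaijmakers, S. Borst, O. Boxma. Stability and tail behavior of redundancy systems with processor sharing. *Performance Evaluation* 147, 2021.

[12] L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probability Theory and Related Fields* 118, 2000.
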